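\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\Cd}[1]{\mathsf{C}_{#1}}
\newcommand{\Dm}[1]{\mathsf{D}_{#1}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{\textbf{A Short Proof of the Sharp Moment Order for\\ Symmetry Detection in Multi-Reference Alignment}}
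\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many invariant moments are needed to tell whether a periodic signal has a reflection symmetry? Sharon and Xu proved that, for real signals of length $d$ with $m$-fold rotational invariance, the answer in dihedral multi-reference alignment is exactly $d/m$. Their proof of sufficiency goes through Fourier phases, zero-sum sequences and extension of characters, and it treats the parity of the reflection axis separately.

We give a proof that takes a few lines. A signal with any additional symmetry has at most $d/m$ points in its orbit. The hyperplanes tangent to the sphere at these points multiply to an invariant polynomial whose zeros on the sphere are exactly the orbit. This determines the whole orbit, and with it the symmetry class. We also give short proofs of the matching lower bound and of the exact size and exponential power of their test for cyclic symmetry.
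\end{abstract}

\section{Introduction}

The symmetry of a signal is the group of transformations that fix it. In cryo-electron microscopy (cryo-EM), this group is normally supplied by the user before reconstruction, and one would like to read it from the data instead. A tractable setting for the question is \emph{multi-reference alignment (MRA)}~\cite{bandeira,bendory,perry}. Here each observation is a noisy copy of a vector $\x\in\R^d$ that has been circularly shifted, and possibly reversed, at random. Moments of $\x$ averaged over the group can be estimated without knowing these transformations, but at high noise the cost grows quickly with the order. It therefore matters at which order the symmetry becomes visible.

For generic signals, order three already determines the dihedral orbit~\cite{edidin}; see also~\cite{weicht}. Symmetric signals are not generic, however. Sharon and Xu~\cite{sx} developed a theory of symmetry detection in MRA and found the order that is needed without any genericity assumption. On the signals invariant under the rotation group $\Cd{m}$, where $n=d/m\ge3$, \textbf{moments up to order $n$ decide whether there is a reflection symmetry, and moments up to order $n-1$ do not}~\cite[Theorem~17 and Proposition~18]{sx}. We refer to this sharp threshold as their main theorem. Its harder half is sufficiency, for which theirs is the only earlier proof we know. The standard degree bounds of invariant theory fall short of it. The group that acts effectively is dihedral of order $2n$, so Noether's bound gives $2n$~\cite{derksen,kohls} and Schmid's bound for dihedral groups gives $n+1$~\cite{schmid}.

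Our proof of sufficiency uses \textbf{one polynomial},
\begin{equation}\label{eq:P}
P_{\x}(\z)=\prod_{\ba\in G\x}\bigl(\|\x\|^2-\langle\ba,\z\rangle\bigr),
\end{equation}
where each point of the orbit $G\x$ is taken once. It is invariant, and on the sphere through $\x$ it vanishes only on $G\x$. If $\x$ has any symmetry beyond $\Cd{m}$, the product has at most $n$ factors, so moments up to order $n$ determine the orbit. If neither of two signals has such a symmetry, they have the same symmetry group and there is nothing to distinguish.

The ingredients of \eqref{eq:P} are classical. A product of linear forms over the group is the usual way to prove Noether's bound for separating invariants; see \cite[Corollary~3.9.14]{derksen} and \cite[Theorem~3.1]{kemper}. Locating the atoms of a measure through polynomials that vanish on them underlies Prony's method and Carath\'eodory's uniqueness theorem for trigonometric moments~\cite{caratheodory}. Kunis, M\"oller and von der Ohe~\cite{kunis} develop that idea on the sphere. What we add is the observation that taking the product over the \emph{orbit} halves the degree in exactly the case that symmetry detection requires. None of the cited results is used in our proofs.

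The \textbf{main contributions} are the following; Table~\ref{tab:compare} compares the arguments.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item \emph{Sufficiency without Fourier analysis.} One argument covers odd and even $n$ and both parities of the reflection axis. It also recovers the orbit of every signal whose symmetry exceeds $\Cd{m}$.
\item \emph{Necessity from one family of signals.} We use the sampled cosines of~\cite{sx}, and replace the calculation of their moment tensors by a periodicity argument.
\item \emph{The cyclic test.} The main result of~\cite{sx} for cyclic MRA is a test with exact size and exponential power. We derive both properties from a single distributional identity, with an explicit exponent.
\end{itemize}

\begin{table}[htbp]
\centering
\small
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{3.2cm}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{5cm}@{}}
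\toprule
Result in~\cite{sx} & Proof in~\cite{sx} & Proof here\\
\midrule
Order $n$ suffices (Proposition~18) & Fourier formulas for moments and for reflections; lattice of phase relations; zero-sum decomposition; extension of a character; a parity witness & The polynomial \eqref{eq:P} and the orbit--stabilizer formula (Theorem~\ref{thm:main}(ii))\\
\addlinespace
Order $n-1$ fails (Theorem~17) & The same Fourier formulas; signed sums of frequencies & Periodicity of a trigonometric polynomial (Theorem~\ref{thm:main}(i))\\
\addlinespace
Cyclic test (Theorem~12) & Splitting into signal, cross and noise terms; two tail bounds and a quantile estimate & A noncentral $\chi^2$ law and Markov's inequality (Theorem~\ref{thm:cyclic})\\
\bottomrule
\end{tabularx}
\caption{The results reproved in this paper and the tools used for each. Here $n=d/m$.}
\label{tab:compare}
\end{table}

\paragraph{Organization.}
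Section~\ref{sec:problem} sets up the model and the symmetry classes. Section~\ref{sec:framework} shows that low-order moments determine small orbits. Section~\ref{sec:cyclic} treats the cyclic test and can be skipped by a reader interested only in the main theorem, which is in Section~\ref{sec:dihedral}. Section~\ref{sec:outlook} discusses the reach of the method. Proofs not given in the text are in the appendices.

\paragraph{Notations.}
Entries of $\z\in\R^d$ are written $\z[k]$, with $k$ taken modulo $d$. Norms and inner products are Euclidean. The discrete Fourier transform, needed only for the cyclic test, is $\F\z[\ell]=\sum_{k=0}^{d-1}\z[k]e^{-2\pi\ri k\ell/d}$. We write $\chi^2_k(\Lambda)$ for the law of the squared norm of a $k$-dimensional Gaussian vector with identity covariance whose mean has squared norm $\Lambda$, and $\chi^2_k=\chi^2_k(0)$.

\section{Problem formulation}\label{sec:problem}

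\subsection{Multi-reference alignment}

The shift $r$ and the reflection $s$ act orthogonally on $\R^d$ by
\[
(r\z)[k]=\z[k-1],\qquad (s\z)[k]=\z[-k].
\]
In \textbf{cyclic MRA} the acting group is $G=\Cd{d}=\langle r\rangle$. In \textbf{dihedral MRA} it is $G=\Dm{d}=\langle r,s\mid r^d=s^2=1,\ srs=r^{-1}\rangle$, of order $2d$. In both models the data are
\begin{equation}\label{eq:model}
\y_i=g_i\x+\beps_i,\qquad i=1,\dots,N.
\end{equation}
The $g_i$ are drawn from an unknown distribution $\rho$ on $G$, the $\beps_i$ are $\mathcal N(0,\sigma^2\mathbf I_d)$ with $\sigma>0$ known, and all these variables are independent.

\subsection{The symmetry detection problem}\label{sec:classes}

\begin{definition}[Symmetry and symmetry class]
The \textbf{symmetry} of $\x$ is its stabilizer $\Sym(\x)=\{g\in G:g\x=\x\}$, and its \textbf{symmetry class} is the conjugacy class of this subgroup. We call $\x$ \textbf{$H$-invariant} if $H\le\Sym(\x)$.
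\end{definition}

Signals in the same orbit have the same class, because $\Sym(g\x)=g\,\Sym(\x)\,g^{-1}$.

For a divisor $m$ of $d$ and an integer $j$, put $n=d/m$ and
\[
\Cd{m}=\{r^k:k\equiv0\!\!\pmod n\},\qquad
\Dm{m,j}=\Cd{m}\cup\{r^ks:k\equiv j\!\!\pmod n\}.
\]
These subgroups of $\Dm{d}$ have orders $m$ and $2m$. Every subgroup of $\Cd{d}$ is normal in $\Dm{d}$, whereas
\begin{equation}\label{eq:conj}
r\,\Dm{m,j}\,r^{-1}=\Dm{m,j+2},\qquad s\,\Dm{m,j}\,s^{-1}=\Dm{m,-j}.
\end{equation}
For odd $n$ the groups $\Dm{m,j}$ therefore form one conjugacy class. For even $n$ they form two, denoted $\Dm{m}^0$ and $\Dm{m}^1$ according to the parity of $j$.

\section{Invariant moments and small orbits}\label{sec:framework}

In this section $G$ is any finite group acting orthogonally on $\R^d$. The \textbf{invariant moments} of a signal are
\[
M_q(\z)=\frac1{|G|}\sum_{g\in G}(g\z)^{\otimes q},\qquad M_{\le R}=(M_1,\dots,M_R).
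\]
They are the moments $M_q(\z,\rho_0)$ of~\cite{sx}, with $\rho_0$ the uniform distribution. We need the standard link between moments and polynomials (see~\cite{bandeira} or \cite[Lemma~1]{sx}), which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Moments evaluate invariant polynomials]\label{lem:poly}
If $M_{\le R}(\x)=M_{\le R}(\x')$, then $p(\x)=p(\x')$ for every $G$-invariant polynomial $p$ of degree at most $R$.
\end{lemma}

The next proposition is the key step.

\begin{proposition}[Low-order moments determine small orbits]\label{prop:orbit}
Let $\x,\x'\in\R^d$ and $R\ge\max\{2,|G\x|\}$. If $M_{\le R}(\x)=M_{\le R}(\x')$, then $\x'\in G\x$.
\end{proposition}

\begin{proof}
The polynomial $P_\x$ in \eqref{eq:P} has degree at most $|G\x|$. It is invariant, since $\langle\ba,g\z\rangle=\langle g^{-1}\ba,\z\rangle$ and $g^{-1}$ permutes $G\x$. Its factor with $\ba=\x$ vanishes at $\x$. Lemma~\ref{lem:poly}, applied to $\|\z\|^2$ and to $P_\x$, gives $\|\x'\|=\|\x\|$ and $P_\x(\x')=0$. Hence $\langle\ba,\x'\rangle=\|\x\|^2$ for some $\ba\in G\x$, and
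\[
\|\x'-\ba\|^2=2\|\x\|^2-2\langle\ba,\x'\rangle=0.\qedhere
\]
\end{proof}

\section{Symmetry detection in Cyclic MRA}\label{sec:cyclic}

Fix a divisor $m\ge2$ of $d$ and a level $\alpha\in(0,1)$. Set
\[
E_m(\z)=\sum_{0\le\ell<d,\ m\nmid\ell}|\F\z[\ell]|^2,\qquad \nu=d-\frac dm,\qquad \lambda=\frac{E_m(\x)}{d\sigma^2}.
\]
The test of $\Cd{m}$-invariance introduced in~\cite{sx} is
\[
\phi_m=\mathbf 1\{W\ge t_N\},\qquad W=\frac1{d\sigma^2}\sum_{i=1}^NE_m(\y_i),
\]
where $\Prob(\chi^2_{N\nu}\ge t_N)=\alpha$. In the notation of that paper, $W=N\widehat B_m/(d\sigma^2)$. The following theorem contains \cite[Theorem~12]{sx}. Its proof is in Appendix~\ref{app:cyclic}.

\begin{theorem}[Size and power of the cyclic test]\label{thm:cyclic}
In the model \eqref{eq:model}, $W\sim\chi^2_{N\nu}(N\lambda)$ for every $\x$ and every $\rho$. If $\x$ is $\Cd{m}$-invariant, then $\lambda=0$ and $\E\phi_m=\alpha$. Otherwise $\lambda>0$ and
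\begin{equation}\label{eq:power}
1-\E\phi_m\le\frac1\alpha\exp\Bigl(-\frac{N\lambda^2}{12(\lambda+2\nu)}\Bigr).
\end{equation}
In that case there is also a constant $C>0$, depending only on $\nu$, $\lambda$ and the fixed level $\alpha$, such that $\E\phi_m\ge1-e^{-CN}$ for all $N\ge1$.
\end{theorem}

\section{Symmetry detection in Dihedral MRA}\label{sec:dihedral}

We now take $G=\Dm{d}$. We first state the threshold for whole symmetry classes, and then read off the statements about reflections and parity made in~\cite{sx}.

\subsection{The sharp moment order}

The extremal signals are the sampled cosines
\begin{equation}\label{eq:cos}
\bu_t[k]=\cos\frac{\pi(2k-t)}{n},\qquad t\in\R,\quad n=d/m.
\end{equation}
Up to scale, these are the signals with a single conjugate pair of frequencies used in~\cite{sx}. The underlying wave has a crest at $t/2$. Reflection in that crest preserves the sampling grid exactly when $t$ is an integer, but low-order moments do not depend on $t$. The proof of the theorem is in Appendix~\ref{app:main}.

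\begin{theorem}[The threshold is $d/m$]\label{thm:main}
Let $m$ divide $d$, with $n=d/m\ge3$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item We have $\Sym(\bu_t)=\Dm{m,t}$ for $t\in\Z$ and $\Sym(\bu_t)=\Cd{m}$ for $t\notin\Z$. Yet $M_{\le n-1}(\bu_t)$ is the same for all $t\in\R$.
\item Let $\x,\x'\in\R^d$ be $\Cd{m}$-invariant, with $M_{\le n}(\x)=M_{\le n}(\x')$. Then $\Sym(\x)=\Sym(\x')=\Cd{m}$, or $\x$ and $\x'$ lie in the same orbit. In both cases they have the same symmetry class.
\end{enumerate}
\end{theorem}

\subsection{Reflections and parity}

The following corollary gives Theorem~17 and Proposition~18 of~\cite{sx} in their original form. It includes the case $n=3$, which is discussed separately there.

\begin{corollary}\label{cor:original}
Let $m$ divide $d$, with $n=d/m\ge3$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For every $j$ there are real signals with symmetry exactly $\Dm{m,j}$ and exactly $\Cd{m}$ whose moments of orders $1,\dots,n-1$ agree.
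\item Let $\x,\x'$ be $\Cd{m}$-invariant, with equal moments of orders $1,\dots,n$. Then $\x$ is invariant under some $\Dm{m,j}$ if and only if $\x'$ is, and the two signals are fixed by the same rotations. For even $n$ and $\epsilon\in\{0,1\}$, the class of $\x$ is $\Dm{m}^\epsilon$ if and only if the class of $\x'$ is.
\end{enumerate}
Consequently, the presence of a reflection symmetry is a function of $M_{\le R}$ on the $\Cd{m}$-invariant signals if and only if $R\ge d/m$. The same holds for the symmetry class.
\end{corollary}

\begin{proof}
For (a), take $\bu_j$ and $\bu_{1/2}$. In (b), the two stabilizers are conjugate by Theorem~\ref{thm:main}(ii). Conjugation fixes every subgroup of $\Cd{d}$, and by \eqref{eq:conj} it permutes the groups $\Dm{m,j}$ and preserves each class $\Dm{m}^\epsilon$. Finally, for $R\ge n$ equal moments force equal classes, while for $R<n$ every function of $M_{\le R}$ takes the same value on the two signals in (a).
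\end{proof}

\begin{remark}[Why parity needs no argument]
The proof in \cite[Appendix~D.4]{sx} transfers phase relations from $\x$ to $\x'$, builds from them a reflection that fixes $\x'$, and then compares the two axes by a further calculation. Proposition~\ref{prop:orbit} gives $\x'=g\x$ at once, so every property that is constant on orbits transfers together.
\end{remark}

\section{Outlook: Beyond the dihedral group}\label{sec:outlook}

The proof of Theorem~\ref{thm:main}(ii) uses only the orders of $\Cd{m}$ and $\Dm{d}$. For any finite group $G$ acting orthogonally and any subgroup $H$, the same proof shows that moments up to order $\max\{2,\lfloor[G:H]/2\rfloor\}$ determine the symmetry class among $H$-invariant signals. By Theorem~\ref{thm:main}(i), this bound cannot be lowered in general.

The method has two limits. First, $P_\x$ depends on the unknown signal, so it proves identifiability but does not supply a test statistic. The generic third-order criterion, the minimax bounds, and the Wald and multiple-testing procedures of~\cite{sx} are separate results that we have not revisited. Second, the method needs finite orbits, so it does not apply directly to the action of $\mathsf{SO}(3)$ in cryo-EM.

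\begin{thebibliography}{99}
\small

\bibitem{bandeira}
A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein.
Estimation under group actions: recovering orbits from invariants.
\emph{Applied and Computational Harmonic Analysis}, 66:236--319, 2023.

\bibitem{bendory}
T.~Bendory, D.~Edidin, W.~Leeb, and N.~Sharon.
Dihedral multi-reference alignment.
\emph{IEEE Transactions on Information Theory}, 68(5):3489--3499, 2022.

\bibitem{caratheodory}
C.~Carath\'eodory.
\"Uber den Variabilit\"atsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen.
\emph{Rendiconti del Circolo Matematico di Palermo}, 32:193--217, 1911.

\bibitem{chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{dgs}
P.~Delsarte, J.~M. Goethals, and J.~J. Seidel.
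Spherical codes and designs.
\emph{Geometriae Dedicata}, 6:363--388, 1977.

\bibitem{derksen}
H.~Derksen and G.~Kemper.
\emph{Computational Invariant Theory}.
Encyclopaedia of Mathematical Sciences 130. Springer, 2002.

\bibitem{edidin}
D.~Edidin and J.~Katz.
The reflection-invariant bispectrum: signal recovery in the dihedral model.
arXiv:2408.09599, 2024.

\bibitem{kemper}
G.~Kemper.
Invariant theory: a third lease of life.
arXiv:2403.12709, 2024.

\bibitem{kohls}
M.~Kohls and H.~Kraft.
Degree bounds for separating invariants.
\emph{Mathematical Research Letters}, 17(6):1171--1182, 2010.

\bibitem{kunis}
S.~Kunis, H.~M. M\"oller, and U.~von der Ohe.
Prony's method on the sphere.
arXiv:1603.02020, 2016.

\bibitem{perry}
A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer.
The sample complexity of multireference alignment.
\emph{SIAM Journal on Mathematics of Data Science}, 1(3):497--517, 2019.

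\bibitem{schmid}
B.~J. Schmid.
Finite groups and invariant theory.
In \emph{Topics in Invariant Theory}, Lecture Notes in Mathematics 1478, pages 35--66. Springer, 1991.

\bibitem{sx}
N.~Sharon and S.~Xu.
Distribution-free symmetry detection in multi-reference alignment at low SNR.
arXiv:2611.11872, 2026.

\bibitem{weicht}
T.~Weicht and A.~S. Wein.
Beyond frequency marching: orbit recovery in dihedral and projected multireference alignment.
arXiv:2606.11701, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:framework}}

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:lemma}

\begin{proof}
The entries of $M_q$ are the group averages of the monomials of degree $q$. An invariant polynomial equals its own group average. If its degree is at most $R$, it is therefore a constant plus a linear combination of entries of $M_{\le R}$.
\end{proof}

\section{Proofs for Section~\ref{sec:cyclic}}

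\subsection{Proof of Theorem~\ref{thm:cyclic}}\label{app:cyclic}

\begin{proof}
Averaging over $\Cd{m}$ is the orthogonal projection onto the $\Cd{m}$-invariant signals, which form a space of dimension $d/m$. It keeps the Fourier coefficients with $m\mid\ell$ and removes the others. Let $\Pi$ be the complementary projection. It has rank $\nu$, it commutes with $G$ because $\Cd{m}$ is normal, and $E_m(\z)=d\|\Pi\z\|^2$ by Parseval's identity. In particular, $\lambda=0$ if and only if $\x$ is $\Cd{m}$-invariant.

Given $g_1,\dots,g_N$, the vectors $\Pi\y_i/\sigma$ are independent Gaussians with identity covariance on the range of $\Pi$. Their means have squared norm $\|\Pi g_i\x\|^2/\sigma^2=\lambda$. Thus $W=\sum_i\|\Pi\y_i/\sigma\|^2$ has law $\chi^2_{N\nu}(N\lambda)$ conditionally, and hence unconditionally. Taking $\lambda=0$ gives the size.

Now let $\lambda>0$ and $\beta_N=\Prob(W<t_N)$. We use Chernoff's method~\cite{chernoff}. The law $\chi^2_k(\Lambda)$ has moment generating function $(1-2u)^{-k/2}e^{\Lambda u/(1-2u)}$ for $u<1/2$. For $0<v\le1/2$, Markov's inequality with $u=v/2$ under the null and $u=-v/2$ under the alternative gives
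\[
\alpha\le e^{-vt_N/2}(1-v)^{-N\nu/2},\qquad
\beta_N\le e^{vt_N/2}(1+v)^{-N\nu/2}\exp\Bigl(-\frac{N\lambda v}{2(1+v)}\Bigr).
\]
The quantile $t_N$ cancels in the product. Since $-\log(1-v^2)\le v^2/(1-v^2)\le4v^2/3$,
\[
\frac1N\log(\alpha\beta_N)\le-\frac\nu2\log(1-v^2)-\frac{\lambda v}{2(1+v)}\le-\frac v3(\lambda-2\nu v).
\]
Take $v=\lambda/(2\lambda+4\nu)$. Then $2\nu v\le\lambda/2$, so the right side is at most $-\lambda v/6$, which is \eqref{eq:power}.

Finally, $0<\beta_N<1$ for every $N$, because $W$ has a positive density on $(0,\infty)$. The numbers $-N^{-1}\log\beta_N$ are thus positive, and by \eqref{eq:power} so is their lower limit. Their infimum is the required constant $C$.
\end{proof}

\section{Proofs for Section~\ref{sec:dihedral}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(i) We have $\bu_t=\cos(\pi t/n)\,\bu_0+\sin(\pi t/n)\,\bu_{n/2}$. The vectors $\bu_0$ and $\bu_{n/2}$ are linearly independent, since $\bu_0[0]=1$, $\bu_{n/2}[0]=0$ and $\bu_{n/2}[1]=\sin(2\pi/n)\ne0$. Hence $\bu_t=\bu_{t'}$ if and only if $t-t'\in2n\Z$. By \eqref{eq:cos},
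\[
r^k\bu_t=\bu_{t+2k},\qquad r^ks\,\bu_t=\bu_{2k-t}.
\]
So $r^k$ fixes $\bu_t$ exactly when $k\in n\Z$, and $r^ks$ fixes it exactly when $k-t\in n\Z$. This gives the stated stabilizers.

Let $q<n$, and let $f(t)$ be an entry of $M_q(\bu_t)$. It is a polynomial of degree at most $q$ in $\cos(\pi t/n)$ and $\sin(\pi t/n)$, so
\[
f(t)=\sum_{|h|\le q}c_he^{\pi\ri ht/n}.
\]
Since $\bu_{t+2}=r\bu_t$, we have $f(t+2)=f(t)$, and so $c_h(e^{2\pi\ri h/n}-1)=0$ for each $h$. As $|h|<n$, only $c_0$ can be nonzero, and $f$ is constant. (This is the usual proof that a regular $n$-gon is a spherical $(n-1)$-design~\cite{dgs}.)

(ii) Suppose the two stabilizers are not both equal to $\Cd{m}$. After exchanging the signals if necessary, $\Cd{m}$ is a proper subgroup of $\Sym(\x)$. Then $|\Sym(\x)|\ge2m$, and
\[
|G\x|=\frac{2d}{|\Sym(\x)|}\le n.
\]
Proposition~\ref{prop:orbit} with $R=n$ gives $\x'\in G\x$.
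\end{proof}

\end{document}
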